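# THE IMBEDDING OF ANORMAL ARCS IN THE PROBLEM OF LAGRANGE.

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** The last theorem of Morse and Myers [1] imbeds a normal arc in a family of class $C^1$ of differentially admissible arcs which joins all pairs of points near its end points. The present paper asks which arcs can be so imbedded, and how smooth the family can be.

One would expect only the normal arcs to qualify, since differentiation with respect to the end points should supply enough solutions of the equations of variation. But that argument uses a mixed second derivative, and its conclusion is false. The arc $y=0$, $-1\le x\le 1$, is anormal for each of the equations

$$y_3'=y_1'y_2',\qquad y_2'=y_1'^{\,3},\qquad y_2'=x\,y_1'^{\,2},\tag{1.1}$$

and in each case all neighboring end points can be joined by neighboring arcs. For the first equation the best joining family is of class $C^{1,1/2}$. For the second it is of class $C^{1,1/3}$. For the third there is none of class $C^1$.

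For equations and arcs of class $C^\infty$ we determine all the variations of families of class $C^1$ (Theorem 1). This gives a necessary and sufficient condition for a joining family of class $C^1$, under smooth terminal conditions of the form used in [1] (Theorem 2).

For analytic equations and arcs we give a necessary and sufficient condition for each class $C^{1,\mu}$ (Theorem 3). It follows, in the analytic case, that an anormal arc with a joining family of class $C^1$ has a best Hölder exponent. This exponent is attained, positive, rational, and at most $1/2$ (Theorem 4). Every rational number in $(0,1/2]$ occurs (Theorem 5). Arcs with corners are not treated.

The nearest earlier results known to us are of two kinds. The variational inclusions of Frankowska [2], and the derived cones obtained from such inclusions [3], furnish tangent directions to the set of trajectories or to the attainable set. The theory of abnormal controls gives sufficient conditions for reaching all neighboring points [4, 5], in some cases by a continuous family [6]. These results do not decide whether there is a family differentiable in all its variables.

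Our construction uses needle variations, which go back to McShane [7], and the principle of Gromov's convex integration [8] that a rapidly oscillating derivative can imitate a point of a convex hull. The question of a critical Hölder exponent is modeled on the corresponding questions for isometric imbeddings [9] and Pfaffian constraints [10].

**2. The problem.** Let $E$ be an arc $y=\bar y(x)$, $a^1\le x\le a^2$, with $y\in\mathbb R^n$, which satisfies

$$\phi_\beta(x,y,y')=0\qquad(\beta=1,\dots,m;\ m<n).\tag{2.1}$$

The matrix $\phi_{y'}$ is to have rank $m$ along $E$. Terminal conditions are given by functions $x^s(\alpha),y^s(\alpha)$, $s=1,2$, of $\alpha\in\mathbb R^r$, which give the ends of $E$ at $\alpha=0$. We allow $r=0$.

All these functions are of class $C^\infty$, and we prolong $E$ as a solution of (2.1) to a slightly larger interval $[x_0,x_1]$. We speak of the *analytic case* when $\phi$ and $\bar y$ are real analytic. The expression to be minimized plays no part.

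With $\lambda_0=0$ and $F=\sum\lambda_\beta(x)\phi_\beta$, the conditions A and B of [1] are

$$\text{A:}\quad \frac{d}{dx}F_{y'}=F_y,\qquad\qquad \text{B:}\quad\big[F_{y'}\cdot(dy^s-\bar y'\,dx^s)\big]_1^2=0,$$

the latter being an identity in $d\alpha$ at $\alpha=0$. The arc is *normal (AB)* if only $\lambda=0$ satisfies both.

For $0<\mu\le1$, a function is of class $C^{1,\mu}$ if its first derivatives are $\mu$-Hölder continuous in all variables jointly. We put $C^{1,0}=C^1$.

A *family* is a function $Y(x,e)$, defined for $x$ near $[a^1,a^2]$ and $e$ near $0$ in some $\mathbb R^q$, such that each $Y(\cdot,e)$ satisfies (2.1) and $Y(\cdot,0)=\bar y$. A *joining family* of class $C^{1,\mu}$ consists of a family $Y(x,c)$ and a function $\alpha(c)$, both of that class, where $c=(c^1,c^2)\in\mathbb R^{n+1}\times\mathbb R^{n+1}$ and $\alpha(0)=0$. The curve $Y(\cdot,c)$ is required to pass through the two points

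$$\big(x^s(\alpha(c)),\,y^s(\alpha(c))\big)+c^s.\tag{2.2}$$

For $r=0$ and $\mu=0$ this is the family of Theorem 10 of [1].

We simplify (2.1) by the device of Bliss used in [1, § 3]. Choose a polynomial matrix $\Lambda(x)$ whose $n-m$ rows complete $\phi_{y'}$ along $E$ to a nonsingular matrix, and put $u=\Lambda(x)(y'-\bar y')$. Near $E$ the system becomes $y'=\psi(x,y,u)$, with $u$ free. Let $T(x)$ be a fundamental matrix of $T'=\psi_y(x,\bar y,0)T$, and put $y=\bar y+Tz$. We obtain

$$z'=f(x,z,u),\qquad f(x,0,0)=0,\qquad f_z(x,0,0)=0.\tag{2.3}$$

The function $f$ is analytic in the analytic case. With $g(x,u)=f(x,0,u)$ we have

$$f(x,z,u)=g(x,u)+O\big(|z|^2+|z||u|\big).\tag{2.4}$$

A family will now be written $Z(x,e)$. Its *variations* are the functions $\zeta_l(x)=Z_{e_l}(x,0)$ on $[a^1,a^2]$. We write $\Delta\zeta=\zeta(a^2)-\zeta(a^1)$.

To multipliers $\lambda(x)$ we attach the vector $p=T^{\mathsf t}F_{y'}$. This identifies them with the vectors orthogonal to the range of $g_u(x,0)$. Since $\phi_y+\phi_{y'}\psi_y=0$, condition A says that $p$ is constant. For a constant vector $p$ the two conditions thus read

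$$\text{A:}\quad p\cdot g_u(x,0)\equiv0,\qquad\qquad\text{B:}\quad p\cdot(dz^2-dz^1)=0,$$

where $dz^s=T(a^s)^{-1}(dy^s-\bar y'\,dx^s)$.

The following lemma is the argument of [1, §§ 5, 6] in the form we need.

LEMMA 1. (i) *Suppose some $p\ne0$ satisfies B, and $p\cdot\Delta\zeta=0$ for all variations of all families of class $C^{1,\mu}$. Then there is no joining family of that class.*

(ii) *Let $V$ be a set of functions containing the constants, any finite number of which are the variations of one family of class $C^{1,\mu}$. Suppose that for each $p\neq0$ satisfying B there is a $\zeta\in V$ with $p\cdot\Delta\zeta\ne0$. Then there is a joining family of that class.*

If a joining family exists, differentiate the condition (2.2) with respect to the $y$-components of $c$. The pairs

$$\big(\zeta(a^1)-dz^1,\ \zeta(a^2)-dz^2\big)\tag{2.5}$$

so obtained span $\mathbb R^{2n}$. In case (i) they would all be orthogonal to $(-p,p)$, which is impossible.

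In case (ii), a vector orthogonal to all pairs (2.5), with $\zeta\in V$ and $d\alpha$ arbitrary, has the form $(-p,p)$, because $V$ contains the constants. The hypothesis then gives $p=0$. Hence finitely many of these pairs span $\mathbb R^{2n}$. Take a family with the corresponding variations. The $2n$ equations which require its curve to pass through the points $(x^s(\alpha),y^s(\alpha))+c^s$ have rank $2n$ in $(e,\alpha)$. The implicit function theorem gives a solution $e(c),\alpha(c)$ of class $C^{1,\mu}$, and the lemma is proved.

Two consequences are immediate.

(a) *An arc which is normal (AB) has a joining family of class $C^\infty$.* Indeed, the proof of (ii) applies to the smooth families with $u=\sum e_lw_l(x)$. Their variations have arbitrary initial values and satisfy $\zeta_l'=g_u(x,0)w_l$.

(b) *An arc with a joining family of class $C^{1,\mu}$, $\mu>1/2$, is normal (AB).* Indeed, if $p$ satisfies A, then $p\cdot f=O(|z|^2+|u|^2)$. In a family of this class $p\cdot\Delta Z$ is therefore $O(|e|^{2\mu})$. Hence $p\cdot\Delta\zeta=0$, and (i) applies.

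**3. The construction of families.** Fix an integer $N\ge1$ and put $\varepsilon_j=2^{-Nj}$. We write $\varepsilon=|e|$, and denote by $\partial^i$ any derivative of order $i$ with respect to $e$. Constants $C$, and those implied by $O$, are independent of $j,\nu,x,e$.

A *needle of generation $j$* is a function

$$u_\nu(x,e)=U_\nu\big(b_\nu(e)-|x-\xi_\nu|\big).$$

Its *center* $\xi_\nu$ lies in $[a^1,a^2]$. The function $U_\nu:\mathbb R\to\mathbb R^{n-m}$ is continuous and vanishes on $(-\infty,0]$. The function $b_\nu\ge0$ is smooth and vanishes unless $\varepsilon_{j+1}<\varepsilon<\varepsilon_{j-1}$. The *base* of the needle is the interval $|x-\xi_\nu|\le\max b_\nu$.

Suppose that needles are given for all large $j$, subject to two conditions.

(I) Generation $j$ has at most $C/\varepsilon_j$ needles. They satisfy $|\partial^ib_\nu|\le C\varepsilon_j^{1-i}$ for $i=0,1,2$, and $|U_\nu|\le\delta_j$, where $\delta_j\to0$.

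(II) The bases of all the needles in any two consecutive generations are mutually disjoint.

Let $\zeta_1,\dots,\zeta_q$ be continuous on $[a^1,a^2]$, and extend them as constants beyond the ends. For small $e\ne0$ put

$$R(x,e)=\sum_{\xi_\nu<x}2\int_0^{b_\nu(e)}g\big(\xi_\nu,U_\nu(s)\big)\,ds-\sum_{l=1}^q e_l\big(\zeta_l(x)-\zeta_l(a^1)\big).\tag{3.1}$$

LEMMA 2. *If $\partial R\to0$ uniformly in $x$ as $e\to0$, then the $\zeta_l$ are the variations of a family of class $C^1$. The family is of class $C^{1,\mu}$, $0<\mu\le1$, if the following conditions also hold.*

(III) *The centers of generation $j$ are at least $\varepsilon_j/C$ apart, and $\delta_j\le C\varepsilon_j^\mu$. The $U_\nu$ are uniformly $\mu$-Hölder. Each $U_\nu(b_\nu(e))$ is smooth in $e$, with gradient at most $C\varepsilon_j^{\mu-1}$.*

(IV) *The $\zeta_l$ are Lipschitz, and $|\partial^iR|\le C\varepsilon^{1+\mu-i}$ for $i=1,2$.*

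Put $u=\sum u_\nu$, and let $Z$ solve (2.3) with $Z(x_0,e)=\sum e_l\zeta_l(a^1)$. At a given $e$ at most two consecutive generations are present. Let $\delta$ be the larger of their bounds $\delta_j$. By (II) at most one $u_\nu$ differs from zero at any point, so $u$ is continuous, with $u(x,0)=0$.

The first sum in (3.1) is $O(\delta)$. Hence $R\to0$, and integration along rays gives $R=o(\varepsilon)$. That sum differs from $\int_{x_0}^x g(x,u)\,dx$ by $O(\varepsilon\delta)$: each completed needle causes an error $O(\varepsilon^2\delta)$, and at most one is incomplete. By (2.4) and Gronwall's inequality, $Z$ exists on $[x_0,x_1]$ for small $e$ and is $O(\varepsilon)$.

We next obtain a formula for $W=Z_{e_l}$ which contains no derivative of $U_\nu$. Put

$$G(x,z,u)=f(x,z,u)-f(x,z,0),\qquad G^*=G_x+G_zf.$$

The functions $G,G_z,G^*$ vanish for $u=0$, and $G(x,0,u)=g(x,u)$. Write $G_\nu(x)=G(x,Z,u_\nu)$ and $b_\nu'=\partial b_\nu/\partial e_l$. Define

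$$\begin{aligned}\omega_\nu&=1,& M_\nu&=G_\nu(x)&&\text{for }x\le\xi_\nu,\\ \omega_\nu&=-1,& M_\nu&=2G_\nu(\xi_\nu)-G_\nu(x)&&\text{for }x>\xi_\nu.\end{aligned}$$

If the $U_\nu$ are smooth, then

$$\frac{\partial u_\nu}{\partial e_l}=b_\nu'\,\omega_\nu\frac{\partial u_\nu}{\partial x},\qquad G_u\frac{\partial u_\nu}{\partial x}=\frac{dG_\nu}{dx}-G^*(x,Z,u_\nu).$$

Differentiation of (2.3) therefore gives, for $e\neq0$,

$$W=\zeta_l(a^1)+\int_{x_0}^x f_zW\,dx+\sum_\nu b_\nu'M_\nu-\sum_\nu b_\nu'\int_{x_0}^x\omega_\nu G^*(x,Z,u_\nu)\,dx.\tag{3.2}$$

In general only finitely many needles occur near a given $e\ne0$. Approximate their $U_\nu$ uniformly by smooth functions which vanish on $(-\infty,0]$. The solutions $Z$, and all the coefficients of the linear equation (3.2), converge uniformly. Thus $W$ exists, is continuous for $e\neq0$, and satisfies (3.2).

We rewrite that equation as

$$W=\zeta_l(x)+R_{e_l}+\int_{x_0}^x f_zW\,dx+S_1+S_2-S_3,\tag{3.3}$$

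where $S_3$ is the last sum in (3.2), and

$$S_1=\sum_\nu b_\nu'\omega_\nu G_\nu(x),\qquad S_2=\sum_{\xi_\nu<x}2b_\nu'\Big[G\big(\xi_\nu,Z(\xi_\nu,e),U_\nu(b_\nu)\big)-G\big(\xi_\nu,0,U_\nu(b_\nu)\big)\Big].$$

Each bracket is $O(\varepsilon\delta)$. By (I) and (II) all three sums are $O(\delta)$, while $f_z=O(\varepsilon+\delta)$. Hence

$$W-\zeta_l=O\big(\sup_x|\partial R|+\delta+\varepsilon\big).\tag{3.4}$$

Thus $W$ extends continuously to $e=0$ with the value $\zeta_l$. Since $Z_x=f(x,Z,u)$ is also continuous, the first assertion is proved.

Now assume (III) and (IV). The $u_\nu$ are uniformly $\mu$-Hölder in $(x,e)$, and at most two of them enter a difference of values of $u$. So $u$ and $Z_x$ are $\mu$-Hölder.

It remains to compare $W$ at points $(x,e)$ and $(x',e')$ at a distance $d$, with $|e'|\le|e|=\varepsilon$. If $d\ge\varepsilon/2$, then (3.4) and (IV) bound the difference by $Cd^\mu$. If $d<\varepsilon/2$, only a bounded number of generations is involved, and we vary $x$ and $e$ separately.

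When $x$ varies we use (3.2). The integral terms change by $O(d)$. Only a bounded number of bases meet the interval from $x$ to $x'$. The corresponding $M_\nu$ change by $O(d^\mu)$, and the others do not change.

When $e$ varies we use (3.3), together with $\varepsilon^{\mu-1}d\le d^\mu$. Each bracket in $S_2$ is $O(\varepsilon^{1+\mu})$, and by (III) and the boundedness of $W$ its gradient is $O(\varepsilon^\mu)$. Thus $S_2$, like $R_{e_l}$, has gradient $O(\varepsilon^{\mu-1})$ and changes by $O(d^\mu)$.

The products $b_\nu'G_\nu$ and $b_\nu'G^*$ change pointwise by $O(d^\mu+\varepsilon^{\mu-1}d)$. A bounded number of them occur in $S_1$, and in $S_3$ they are integrated over bases of bounded total length. Finally $f_z$ changes by $O(d^\mu)$. Gronwall's inequality shows that $W$ changes by $O(d^\mu)$, and the lemma is proved.

To apply the lemma we distribute $e$ among the generations. Let $\chi\ge0$ be supported in $[2^{-N},2^N]$, with $\sum_{j\in\mathbb Z}\chi(\varepsilon/\varepsilon_j)=1$ and with all positive powers of $\chi$ smooth. Such a function is obtained by normalizing $\exp[-1/((t-2^{-N})(2^N-t))]$. Put $e_{-l}=-e_l$, $\zeta_{-l}=-\zeta_l$, and

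$$\gamma_{jl}(e)=\chi(\varepsilon/\varepsilon_j)\,(\varepsilon+\tfrac12e_l)\qquad(l=\pm1,\dots,\pm q).$$

Every positive power of $\gamma_{jl}/\varepsilon_j$ is a fixed smooth function of $e/\varepsilon_j$ with compact support. Moreover

$$\sum_{j,l}\gamma_{jl}(e)\,\zeta_l=\sum_{l=1}^qe_l\zeta_l.\tag{3.5}$$

**4. The variations of families of class $C^1$.** A vector function $p(x)$ of bounded variation on $[a^1,a^2]$ will be called a *Weierstrass multiplier* if, for some $\delta>0$ and almost all $x$,

$$p(x)\cdot g(x,u)\le0\qquad\text{whenever }|u|\le\delta.$$

Such a $p$ is orthogonal to the range of $g_u(x,0)$ almost everywhere, and so comes from multipliers $\lambda_\beta(x)$. The quantity $-p\cdot g$ is then the Weierstrass excess function of $F$. We do not require condition A.

THEOREM 1. *A continuous function $\zeta$ is a variation of a family of class $C^1$ if and only if*

$$\int_{a^1}^{a^2}p\cdot d\zeta=0\tag{4.1}$$

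*for every Weierstrass multiplier $p$. Any finite number of such functions are the variations of one family of class $C^1$.*

The integral is a Stieltjes integral. Integration by parts shows that it is continuous in $\zeta$ for the uniform norm. For $\eta=T\zeta$ its integrand is $F_y\cdot\eta\,dx+F_{y'}\cdot d\eta$. Thus the equations of variation survive only in the combinations formed with Weierstrass multipliers.

To prove the necessity, let $Z(x,t)$ be a family with one parameter. Uniformly in $x$ we have $Z=t\zeta+o(t)$ and $u\to0$. By (2.4), $Z_x=g(x,u)+o(t)$. Hence

$$t\int p\cdot d\zeta=\int p\cdot g(x,u)\,dx+o(t)\le o(|t|).$$

As $t$ may have either sign, (4.1) follows.

Conversely, let $\zeta$ satisfy (4.1), and let $\delta>0$ be small. Consider the convex cone generated by the constant vectors and the functions $\int_{a^1}^xw(x)g(x,u)\,dx$, where $w\ge0$ is continuous and $u$ is a constant with $|u|\le\delta$. We claim that $\zeta$ lies in its uniform closure.

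Otherwise some vector measure $\pi$ would be positive on $\zeta$ and nonpositive on the cone. Its total mass is zero. Hence $p(x)=\pi((x,a^2])$ satisfies $\int p\cdot dv=\int v\cdot d\pi$ for all smooth $v$, and therefore for all continuous $v$. It follows that $p\cdot g(x,u)\le0$ almost everywhere, simultaneously for a countable dense set of $u$ with $|u|\le\delta$. So $p$ is a Weierstrass multiplier which violates (4.1), and the claim is proved.

Passing to Riemann sums, we find finitely many points $\xi_k$, numbers $0<t_k\le1$, and vectors $|u_k|\le\delta$, such that

$$\Big|\zeta(x)-\zeta(a^1)-\sum_{\xi_k<x}t_k\,g(\xi_k,u_k)\Big|\le\delta\qquad\text{for all }x.\tag{4.2}$$

The $\xi_k$ can be taken distinct, and outside any given finite set.

Now let $\zeta_1,\dots,\zeta_q$ satisfy (4.1), and take $N=1$. For each large integer $i$ and each $l=\pm1,\dots,\pm q$, choose two approximations (4.2) of $\zeta_l$ with $\delta=1/i$, one called even and one odd. Keep all the points distinct. Generation $j$ is to use the approximations of index $i(j)$ which have the parity of $j$. To each of their terms we attach the needle with center $\xi_k$ and with

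$$b=\tfrac12t_k\gamma_{jl},\qquad U(s)=u_k\min(s/\ell_j,1)\quad(s\ge0).$$

If $i(j)$ increases to infinity slowly enough, (I) and (II) hold, whatever the numbers $\ell_j>0$ may be.

This needle contributes $t_k\,\partial\gamma_{jl}\,g(\xi_k,U(b))$ to $\partial R$ when $x>\xi_k$. Here $U(b)=u_k$ unless $b<\ell_j$. Since $\gamma_{jl}$ is nonnegative and has compact support, its gradient is uniformly small where its value is small. We can therefore choose $\ell_j$ so that replacing $U(b)$ by $u_k$ throughout generation $j$ causes an error of at most $1/j$.

By (3.5), (4.2), and the boundedness of $\partial\gamma_{jl}$, we then have $\partial R\to0$ uniformly. Lemma 2 completes the proof.

We say that a constant $p$ satisfies *condition D* if $p\cdot\Delta\zeta=0$ for all continuous solutions $\zeta$ of (4.1). Equivalently, $p$ lies in the weak\* closed linear span of the Weierstrass multipliers, each regarded as the functional (4.1). Condition D implies A, because the variations of smooth families satisfy (4.1). Theorem 1 and Lemma 1 give the following criterion.

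THEOREM 2. *The arc $E$ has a joining family of class $C^1$ if and only if no $p\ne0$ satisfies B and D.*

If the $\phi_\beta$ are linear in $y'$, then $g$ is linear in $u$, and every $p$ satisfying A is a Weierstrass multiplier. For such equations normalcy is therefore necessary.

A different behavior is shown by the equation $y_2'=k(x)y_1'^{\,2}$, with $k$ smooth, $\bar y=0$, and $r=0$. Let $\Sigma$ be the closed set of points of $[a^1,a^2]$ in every relative neighborhood of which $k$ takes both signs. *A joining family of class $C^1$ exists if and only if $\Sigma$ is uncountable.*

Indeed, multipliers equal to $(0,\pm1)$ on a small interval and zero elsewhere show that $\zeta_2$ is locally constant off $\Sigma$. If $\Sigma$ is countable, $\zeta_2$ takes only countably many values and so is constant. If $\Sigma$ is uncountable, it carries a probability measure without atoms, whose distribution function we take for $\zeta_2$. The second component of a Weierstrass multiplier vanishes at each of its points of continuity in $\Sigma$. Hence $(0,\zeta_2)$ satisfies (4.1). So does $(x,0)$, and D forces $p=0$.

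**5. The analytic case. The spaces $L_\mu$.** For the rest of the paper we are in the analytic case. "Subanalytic" will mean globally subanalytic. The restriction of $g$ to $a^1\le x\le a^2$, $|u|\le\delta_0$, is such a function. We use three known facts.

(S1) Sets defined from subanalytic sets by first order formulas are subanalytic. A subanalytic family of nonempty sets has a subanalytic selection. A subanalytic subset of the line is a finite union of points and intervals, and a subanalytic function of one variable is analytic off a finite set [11].

(S2) Let $H(a,\delta)$ be a real subanalytic function, defined for $a$ in a subanalytic set and $0<\delta<\delta_0$. There is a finite set $\Omega$ of rational numbers with the following property. For each $a$, either $H=0$ for all small $\delta$, or $\delta^{-\omega}H$ has a finite nonzero limit as $\delta\to0$ for some $\omega\in\Omega$ [11, 12].

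(S3) Let $H(x,\delta)$ be bounded and subanalytic, with $x$ in an interval and $0<\delta<\delta_0$. There is an integer $N$ such that $H(x,\tau^N)$, $\tau>0$, extends analytically to a neighborhood of $(x,0)$ for all but finitely many $x$ [13].

Let $\Gamma(x,\delta)$ be the convex hull of the vectors $g(x,u)$ with $|u|\le\delta$. Its support function is

$$h(x,p,\delta)=\max_{|u|\le\delta}p\cdot g(x,u)\ge0.$$

For $0<\mu\le1$ we always write $\kappa=1/\mu$. We define $L_\mu(x)$ as the set of vectors $v$ for which there is a $K>0$ such that

$$|p\cdot v|\le K\big(\delta^{-\kappa}h(x,p,\delta)+\delta|p|\big)\tag{5.1}$$

for all $p$ and all small $\delta$. By separation of convex sets, (5.1) is equivalent to

$$\operatorname{dist}\big(\pm\delta^\kappa v,\ K\,\Gamma(x,\delta)\big)\le K\delta^{\kappa+1}\tag{5.2}$$

for both signs.

Let $P(x)$ be the convex cone of those $p$ for which $h(x,p,\delta)=0$ for some $\delta>0$. We put $L_0(x)=P(x)^\perp$. It is clear from (5.1) that the $L_\mu(x)$, $0\le\mu\le1$, are linear spaces which increase as $\mu$ decreases. For rational $\mu$ they form a subanalytic family.

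LEMMA 3. *For $\mu>1/2$, $L_\mu(x)$ is the range of $g_u(x,0)$. There are rational numbers $1=\mu_1>\dots>\mu_t>0$, independent of $x$, such that $L_\mu=L_{\mu_i}$ for $\mu_{i+1}<\mu\le\mu_i$, and $L_\mu=L_{\mu_t}$ for $0\le\mu\le\mu_t$.*

By Taylor's formula and (5.2), the range of $g_u(x,0)$ lies in $L_1(x)$. If $p$ is orthogonal to this range, then $h=O(\delta^2)$, and for $\kappa<2$ the inequality (5.1) forces $p\cdot v=0$. This proves the first statement.

For the second, let $H(x,v,K,\delta)$ be the largest number $s\in[0,1]$ such that

$$s\big(|p\cdot v|-K\delta|p|\big)\le h(x,p,\delta)\qquad\text{for all }p.$$

This function is subanalytic. Let $\Omega$ be its set of exponents in (S2). A vector $v$ lies in $L_\mu(x)$ exactly when, for some $K$, the function $H$ is positive for small $\delta$ and has an exponent at most $\kappa$. Thus $L_\mu$ depends only on which elements of $\Omega$ are at most $\kappa$. We take for the $1/\mu_i$ the number $1$ and the elements of $\Omega$ greater than $1$.

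Finally, let $v\in L_0(x)$. The compact set $|p|=1$, $|p\cdot v|\ge\delta$, does not meet $P(x)$, so $h(x,\cdot,\delta)$ is positive on it. Hence $H(x,v,1,\delta)>0$ for all small $\delta$, and $v\in L_{\mu_t}(x)$. The lemma is proved.

**6. A criterion for families of class $C^{1,\mu}$.** We say that a constant $p$ satisfies *condition* $\mathrm D_\mu$ if it is orthogonal to $L_\mu(x)$ for all but finitely many $x$ in $[a^1,a^2]$. By Lemma 3 this condition implies A, and it coincides with A when $\mu>1/2$.

THEOREM 3. *In the analytic case, and for $0\le\mu\le1$, the arc $E$ has a joining family of class $C^{1,\mu}$ if and only if no $p\neq0$ satisfies B and* $\mathrm D_\mu$.

*The condition is necessary.* Let $p$ satisfy $\mathrm D_\mu$, and let $\zeta$ be the variation of a family $Z(x,t)$ of class $C^{1,\mu}$. We show that $p\cdot\zeta$ is locally constant off a finite set. Then $p\cdot\Delta\zeta=0$, and Lemma 1 (i) applies.

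If $\mu=0$, then $p\in P(x)-P(x)$ off a finite set. Choose subanalytic $p^\pm(x)$ and $\delta(x)>0$ with $p=p^+-p^-$ and $h(x,p^\pm,\delta(x))=0$. These functions are analytic on every compact interval $J$ which avoids a certain finite set. Extended by zero outside $J$, the $p^\pm$ are Weierstrass multipliers. Theorem 1 gives $\int_Jp\cdot d\zeta=0$, as required.

If $\mu>0$, Lemma 3 allows us to decrease $\mu$ to a rational number without changing $L_\mu$. Consider the compact neighborhood of the origin

$$\{\tilde p:\ \delta^{-\kappa}h(x,\tilde p,\delta)+\delta|\tilde p|\le1\}.\tag{6.1}$$

Choose in it, subanalytically, vectors $p_1(x,\delta),\dots,p_n(x,\delta)$ whose determinant has the greatest absolute value, as in the construction of an Auerbach basis. By Cramer's rule every vector of (6.1) is a combination of these with coefficients in $[-1,1]$. Hence $v\in L_\mu(x)$ exactly when all the products $p_i\cdot v$ remain bounded as $\delta\to0$.

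Apply (S3) to the bounded functions $\delta p_i$. Near any $x$ outside a finite set we get convergent expansions

$$p_i(x,\tau^N)=\sum_{k\ge-N}p_{ik}(x)\tau^k\tag{6.2}$$

with analytic coefficients. The vectors $p_{ik}(x)$ with $k<0$ therefore span $L_\mu(x)^\perp$. The dimension of this space is locally constant off a further finite set. So, on a small interval $J$ about any remaining point, $p$ is a combination of these $p_{ik}(x)$ with smooth coefficients.

For small $t>0$ the family satisfies $|u|\le\delta$, where $\delta=Ct^\mu$. Then

$$\delta^\kappa=O(t),\qquad Z-t\zeta=O(t\delta),\qquad Z_x=g(x,u)+O(t\delta).$$

Let $\vartheta\ge0$ be smooth with compact support in $J$, and evaluate $p_i$ at this $\delta$. Since $p_i$ belongs to (6.1),

$$\int\vartheta\,p_i\cdot Z_x\,dx\le\int\vartheta\,\big(h(x,p_i,\delta)+Ct\delta|p_i|\big)\,dx\le Ct.$$

By (6.2), the $x$-derivative of $\vartheta p_i$ is $O(1/\delta)$. Integration by parts gives $\int\vartheta\,p_i\cdot d(Z-t\zeta)=O(t)$. Consequently $\int\vartheta\,p_i\cdot d\zeta$ is bounded above as $\delta\to0$. The family $Z(x,-t)$ shows that it is also bounded below.

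The negative powers of $\tau$ in this integral must therefore be absent:

$$\int\vartheta\,p_{ik}\cdot d\zeta=0\qquad(k<0).$$

Every test function on $J$ is a difference of two nonnegative ones, so the restriction $\vartheta\ge0$ may be dropped. Expressing $p$ by the $p_{ik}$, we find that $\int\vartheta\,p\cdot d\zeta=0$ for all $\vartheta$. Thus $p\cdot\zeta$ is constant on $J$.

*The condition is sufficient.* By Lemma 3 we may increase $\mu$ to one of the positive rational numbers $\mu_i$.

Let $v(x)$ be an analytic vector function on a compact interval $I\subset(a^1,a^2)$. We call it *elementary* if each of $v$ and $-v$ has a representation of the form

$$\tau^Nv(x)=\sum_kw_k(x,\tau)\,g\big(x,u_k(x,\tau)\big)+O\big(\tau^{N(1+\mu)}\big).\tag{6.3}$$

Here the sum is finite, $N\mu$ is an integer, the functions are analytic on $I\times[0,\tau_0]$, and

$$u_k=O(\tau^{N\mu}),\qquad w_k=\tau^{m_k}\tilde w_k,\qquad\tilde w_k>0,\qquad0\le m_k<N.\tag{6.4}$$

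Let $V$ consist of the constants and of the functions $\zeta(x)=\int_{I\cap[a^1,x]}v\,dx$ with $v$ elementary. We verify the hypotheses of Lemma 1 (ii) for $V$.

Suppose $p$ does not satisfy $\mathrm D_\mu$. By (S1), on some interval $I$ there is an analytic $v(x)\in L_\mu(x)$ with $p\cdot v=1$. After shrinking $I$, the constant $K$ and the range of $\delta$ in (5.2) can be taken independent of $x$.

By Carathéodory's theorem, each of $\pm\delta^\kappa v$ is within $K\delta^{\kappa+1}$ of a sum $\sum_{k=1}^{n+1}w_kg(x,u_k)$, with $0\le w_k\le K$ and $|u_k|\le\delta$. Choose $w_k,u_k$ subanalytically, and apply (S3) with $\delta^\kappa=\tau^N$. After shrinking $I$ again, each $w_k$ is either zero or a power $\tau^{m_k}$ times a positive function. Terms with $m_k\ge N$ belong to the error in (6.3) and can be omitted. So $v$ is elementary, and the corresponding $\zeta$ has $p\cdot\Delta\zeta\ne0$.

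It remains to realize given $\zeta_1,\dots,\zeta_q\in V$ as the variations of one family. It suffices to realize $c\zeta_1,\dots,c\zeta_q$ for some $c>0$.

Constants need no needles. Each other index $l=\pm1,\dots,\pm q$ has an interval $I_l$, a function $v_l$, and a representation (6.3). Replacing $\tau$ by powers of $\tau$, we make $N$ the same for all. We omit the index $l$ from $w_k,u_k,m_k$.

Choose real numbers $r_{lk}$ which, together with $1$, are linearly independent over the rationals. For large $j$, and for each $l$ and $k$, put

$$\sigma=2^{-j},\qquad d=\sigma^{N-m_k},\qquad\theta(e)=\left(\frac{c(N+1)\gamma_{jl}(e)}{2\varepsilon_j}\right)^{1/(N+1)}.$$

Then $\varepsilon_j=\sigma^N$, and $d$ is an integral multiple of $\varepsilon_j$. For small $c$ we have $\theta\le1$, and $\partial^i\theta=O(\varepsilon_j^{-i})$.

At every point $\xi$ of $I_l\cap(\varepsilon_jr_{lk}+d\,\mathbb Z)$ we place a needle of generation $j$, defined by

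$$s(\tau)=\sigma^{N-1-m_k}\int_0^\tau w_k(\xi,t)\,dt,\qquad U(s(\tau))=u_k(\xi,\tau),\qquad b(e)=s(\sigma\theta(e)).\tag{6.5}$$

Here $0\le\tau\le\sigma$, and $U$ is continued as a constant beyond $s(\sigma)$. The needle climbs the curve $u_k(\xi,\tau)$, spending at each level a time proportional to $w_k$. In this way the cancellations in (6.3) take place at every level, and not only at the top.

We have

$$b=\varepsilon_j\int_0^\theta t^{m_k}\tilde w_k(\xi,\sigma t)\,dt,\qquad |U|\le C\varepsilon_j^\mu,$$

which gives (I). The numbers $2^Nr_{lk}-r_{l'k'}$ are irrational, as are the differences of distinct $r_{lk}$. Hence the centers of generations $j$ and $j+1$ are mutually at least $\varepsilon_j/C$ apart, with $C$ independent of $c$. Taking $c$ small gives (II).

For (III), the function $U(b(e))=u_k(\xi,\sigma\theta(e))$ is smooth, with gradient $O(\varepsilon_j^{\mu-1})$. Because $m_k\le N-1$ and $\tau\le\sigma$, we have $s'(\tau)\ge\tau^{N-1}/C$. Also $|\partial u_k/\partial\tau|\le C\tau^{N\mu-1}$. Therefore

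$$|u_k(\xi,\tau)-u_k(\xi,\tau')|\le C|\tau^{N\mu}-\tau'^{N\mu}|\le C|\tau^N-\tau'^N|^\mu\le C|s(\tau)-s(\tau')|^\mu.$$

So the functions $U$ are uniformly $\mu$-Hölder, and (III) holds.

For (IV), the term of (3.1) belonging to the needle (6.5) equals $d\,H_k(\xi,e)$, where

$$H_k(x,e)=2\int_0^{\theta(e)}w_k(x,\sigma t)\,g\big(x,u_k(x,\sigma t)\big)\,dt.$$

The analytic function $w_k\,g(x,u_k)$ is divisible by $\tau^{m_k+N\mu}$. Hence, for $i\le2$, both $\partial^iH_k$ and its $x$-derivative are $O(\sigma^{m_k}\varepsilon_j^{\mu-i})$. The Riemann sum $\sum_{\xi<x}d\,\partial^iH_k(\xi,e)$ thus differs from the integral of $\partial^iH_k$ over $I_l\cap[a^1,x]$ by

$$O\big(d\,\sigma^{m_k}\varepsilon_j^{\mu-i}\big)=O\big(\varepsilon_j^{1+\mu-i}\big).$$

The error term in (6.3) is analytic and divisible by $\tau^{N(1+\mu)}$. So $\sum_kH_k$ equals

$$\frac{2\sigma^N\theta^{N+1}}{N+1}\,v_l=c\,\gamma_{jl}\,v_l,$$

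up to a function whose derivatives $\partial^i$ are again $O(\varepsilon_j^{1+\mu-i})$. Summing over $j$ and $l$ and using (3.5), we obtain (IV) for the functions $c\zeta_l$. Lemma 2 furnishes the family, and the theorem is proved.

**7. The exponent of an anormal arc.** Theorem 3, Lemma 3, and the statements (a) and (b) of § 2 combine as follows.

THEOREM 4. *In the analytic case exactly one of the following holds.*

1. *$E$ is normal (AB), and has a joining family of class $C^\infty$.*
2. *$E$ is anormal (AB), and there is a rational number $\mu(E)$ in $(0,1/2]$ such that joining families of class $C^{1,\mu}$ exist precisely for $\mu\le\mu(E)$.*
3. *$E$ has no joining family of class $C^1$.*

For the first equation (1.1), the average of $g$ at $u=(\delta,\pm\delta)$ and at $-u$ is $(0,0,\pm\delta^2)$. So $\mu(E)=1/2$.

For the second, the weights $\frac13,\frac23$ at $u=\pm\delta,\mp\delta/2$ give $(0,\pm\delta^3/4)$, while $h=\delta^3$ for $p=(0,1)$. So $\mu(E)=1/3$.

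The third falls under the example of § 4, with $\Sigma=\{0\}$.

These examples might suggest that $1/\mu(E)$ is always an integer. In fact Theorem 4 states the only restriction.

THEOREM 5. *Every rational number in $(0,1/2]$ equals $\mu(E)$ for the arc $y=0$ of some system, with $r=0$, whose equations are polynomial in $x$, independent of $y$, and quadratic in $y'$.*

Write the given number as $1/\kappa_0=(M-i)/(2M-i)$, with integers $0\le i<M$. Then

$$\kappa_0=2+(\kappa_0-1)\,i/M.\tag{7.1}$$

Take $M+2$ unrestricted unknown functions, with derivatives $u_0,\dots,u_M,w$. Form the quadratic expressions

$$Q_0=wu_i,\qquad Q_k=u_k^2-u_{k-1}u_{k+1}\quad(0<k<M),\qquad Q_M=u_M^2,\qquad Q_{M+1}=w^2-u_i^2.$$

Chains of a similar kind produce fractional exponents in Sturm's error bounds for matrix inequalities [14]. Subject $M+2$ further unknowns to the equations

$$z_0'=Q_0,\qquad z_k'=Q_k+x^kQ_0\quad(k=1,\dots,M+1),\qquad0\le x\le1.$$

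This system already has the form (2.3).

First put $u_k=\delta t^k$ and $w=\pm u_i$, where $t^{2M}=\delta^{\kappa_0-1}$. These values are $O(\delta)$. By (7.1), $Q_0=\pm\delta^{\kappa_0}$ and $Q_M=\delta^{\kappa_0+1}$, while the other forms vanish. Averaging with the opposite values of $(u,w)$ removes the unrestricted components of $g$.

By (5.2), $L_{1/\kappa_0}(x)$ therefore contains the vector with $z$-components $(1,x,\dots,x^{M+1})$ and other components zero. It also contains all the unrestricted directions. No constant $p\neq0$ is orthogonal to these for infinitely many $x$. Hence a joining family of class $C^{1,1/\kappa_0}$ exists.

Now let $1\le\kappa<\kappa_0$ and $v\in L_{1/\kappa}(x)$. By (5.2) there are probability measures $\pi_\pm$ on the ball $|(u,w)|\le\delta$ with

$$K\int g\,d\pi_\pm=\pm\delta^\kappa v+O(\delta^{\kappa+1}).$$

For $\pi=\pi_++\pi_-$ it follows that $\int Q_k\,d\pi=O(\delta^{\kappa+1})$ for every $k$. Put $s_k=\int u_k^2\,d\pi+\delta^{\kappa+1}$. With the aid of the Schwarz inequality we obtain

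$$s_0\le C\delta^2,\qquad s_M\le C\delta^{\kappa+1},\qquad s_k\le C(s_{k-1}s_{k+1})^{1/2}\quad(0<k<M).$$

The sequence $\log s_k+k^2\log C$ is thus convex, and so $s_i=O(\delta^{2+(\kappa-1)i/M})$. Since $\kappa<\kappa_0$ and $i<M$, (7.1) shows that this exponent exceeds $\kappa$.

The form $Q_{M+1}$ gives $\int w^2\,d\pi=O(s_i)$. Hence $\int|Q_0|\,d\pi=o(\delta^\kappa)$, and the $z_0$-component of $v$ is zero. The unit vector in the $z_0$-direction therefore satisfies $\mathrm D_{1/\kappa}$. Condition B is vacuous for $r=0$, so by Theorem 3 there is no joining family of class $C^{1,1/\kappa}$. Thus $\mu(E)=1/\kappa_0$.
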